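\documentclass[sigconf,nonacm]{acmart}

\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Qb}{\overline{\mathbb Q}}
\newcommand{\FF}{\mathbb F}
\newcommand{\MM}{\mathbb M}
\newcommand{\St}{\mathbb S}
\newcommand{\cl}{\overline}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Mat}{Mat}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title[Invariants of Nested Loops with Several Counters]{Computing All Polynomial Invariants of Nested Loops with Multiplication by Several Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algebraic relations that hold among the variables of a program can be computed for affine programs, and for single-path loops whose coefficients depend on the loop counter, but not for polynomial programs in general. We give an algorithm for programs that combine arbitrary control flow with any number of counters in nested scopes. The other variables are updated by affine maps, possibly singular, whose coefficients are rational functions of the counters over the algebraic numbers. A counter is changed by integer constants in its own scope, may be read in inner scopes, and restarts at zero when its scope is re-entered. Branching is non-deterministic, apart from polynomial disequality tests on the counters. For each location of such a program, the algorithm returns a basis of the ideal of all polynomial invariants. No closed forms are needed. The main step is to prove that finitely many cycles, iterated one after the other, always reach a Zariski dense set of states. The problem has no primitive recursive algorithm, and it becomes undecidable if counters may be reset freely.
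\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

A proof of correctness for a numerical program usually rests on equations that its variables satisfy in every execution. The polynomial equations of this kind form an ideal, and a basis of that ideal describes all of them at once. Whether a basis can be computed depends on the arithmetic that the program uses.

Humenberger, Jaroschek and Kov\'acs~\cite{hjk17} allowed multiplication by the loop counter. They computed the ideal for single-path loops whose variables are sums of hypergeometric sequences. Their paper leaves conditionals untreated, and it proposes further holonomic sequences, partial recurrences and nested loops as directions for research. Together these lead to programs in which several counters advance in an unpredictable order, inner loops read the counters of outer loops, and no closed forms exist.

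We show that the ideal is computable for such programs (Theorem~\ref{thm:main}). In our model the variables are divided into counters $n$ and data $x$. The data are updated by assignments $x:=A(n)x+b(n)$, whose entries are rational functions with algebraic coefficients. The matrices need not commute or be invertible. There may be any number of counters, in scopes nested to any depth. Each counter is incremented or decremented in its own scope only, and it restarts at zero on re-entry. Tests $\gamma(n)\ne0$ with a polynomial $\gamma$ are interpreted exactly. All other conditions are replaced by non-deterministic choice, so in particular we do not force a loop to run until its counter equals a bound. Initial values may be concrete or symbolic.

The algorithm accelerates one cycle of the program after another and stops when it has found an inductive set. The difficulty is termination. With several counters, the points where a matrix loses rank form hypersurfaces that a run can meet infinitely often. These hypersurfaces can confine the counters in the way that the non-negativity constraints of a Petri net do, and every composite cycle brings new ones. We prove that finitely many cycles nevertheless suffice (Theorem~\ref{thm:star}). The proof gives no bound on the running time, and we have not implemented the algorithm.

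Section~\ref{sec:prelim} contains the algebraic background and the programming model. Section~\ref{sec:single} treats a single cycle by difference Galois theory. Our main contribution, the passage to multi-path and nested loops, is in Section~\ref{sec:ext}. Section~\ref{sec:limits} gives lower bounds, and Section~\ref{sec:concl} lists open questions.

\subsection{Related Work}

Invariants of a prescribed degree are computable for all polynomial programs with disequality guards~\cite{mos}. Without a degree bound, algorithms were first found for solvable and P-solvable loops~\cite{rck,kovacs}. The method of~\cite{hjk17} was extended in~\cite{hjk18} to repeated sequences of extended P-solvable loops, each with a counter of its own. These classes are defined by the shape of their closed forms. They admit some updates that are non-linear in the data, so they are not literally contained in ours. Our class covers arbitrary linear recurrences, counters shared between branches, and inner loops that read outer counters.

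Derksen, Jeandel and Koiran~\cite{djk} computed Zariski closures of finitely generated matrix groups. Hrushovski, Ouaknine, Pouly and Worrell~\cite{hopw18,hopw23} extended this to semigroups, and hence to affine programs, which are our programs without counters. They also proved undecidability for polynomial programs. The problem is Skolem-hard already for single-path polynomial loops~\cite{mmk}. In~\cite{answ} the closure is computed for constant matrices controlled by one counter with zero tests. We have no zero tests, but we allow many counters and let the matrices depend on them. Automata whose weights depend on a single step counter were studied in~\cite{bcsw} from the viewpoint of learning.

For one recurrence, algebraic relations are computed in~\cite{kz} when the coefficients are constant. Feng's algorithm for difference Galois groups~\cite{feng18} handles rational coefficients. We use it as a black box, together with his specialization theorem~\cite{feng21}. Orbits of a single map of the kind we consider were also studied in~\cite{gx}.

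Several of our tools adapt known ideas. Lemmas~\ref{lem:tri}, \ref{lem:ramsey} and~\ref{lem:short} are semilinear relatives of the exterior algebra and Ramsey arguments in~\cite{hopw18,answ,glsw}. Lemma~\ref{lem:group} follows the finiteness arguments of~\cite{djk,npssw}. The use of congruences in Lemma~\ref{lem:walk} is Schinzel's~\cite{schinzel}. The algorithm is an instance of flat acceleration~\cite{bfls}, and our induction on the number of free counter directions is in the spirit of Karp and Miller~\cite{km}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Zariski Closures and Flat Languages}

Topological notions refer to the Zariski topology over $\CC$. Let $X$ be an irreducible closed set defined over a countable algebraically closed field $k'\subset\CC$. A point of $X$ is \emph{generic} over $k'$ if it lies in no proper closed subset defined over $k'$. Generic points exist, and they are conjugate under $\operatorname{Aut}(\CC/k')$. We often use two elementary facts. A dense subset of $X$ stays dense when a proper closed set is removed. If it is split into finitely many parts, one part is dense.

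Let $E$ be a finite set of polynomial self-maps of an affine space, with coefficients in a number field $k$. A word in $E^*$ acts by composition, with its rightmost letter applied first.

\begin{definition}
A language $B\subseteq E^*$ is \emph{flat} if $B\subseteq u_1^*\cdots u_s^*$ for some words $u_1,\dots,u_s$. A language $\cL$ is \emph{flattable at} a point $\xi$ if $\cL\xi\subseteq\cl{B\xi}$ for some flat $B\subseteq\cL$. It is \emph{flattable on} a closed set if it is flattable at each point of that set.
\end{definition}

Finite unions and products of flat languages are flat.

\begin{lemma}\label{lem:flat}
(i) Let the closed set $X$ be defined over $k'$. If $\cL$ is flattable at a generic point of each component of $X$, then $\cL X\subseteq\cl{BX}$ for some flat $B\subseteq\cL$.

(ii) If $\cL$ is flattable on $X$ and maps $X$ into a closed set on which $\cL'$ is flattable, then $\cL'\cL$ is flattable on $X$. Finite unions of languages flattable on $X$ are flattable on $X$.
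\end{lemma}

\begin{proof}
Let $B$ be the union of flat languages that work at the generic points. For $w\in\cL$, the closed set $w^{-1}(\cl{BX})$ is defined over $k'$ and contains these points, so it contains $X$. This proves (i). For (ii), choose $B\subseteq\cL$ for the given point $\xi$ and apply (i) to $\cL'$ and $\cl{B\xi}$. Continuity gives $\cL'\cL\xi\subseteq\cl{B'B\xi}$. The statement on unions is clear.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\varphi\colon U\to U'$ be a homeomorphism between open subsets of a Noetherian space. If $\eta_0,\eta_1,\ldots\in U$ satisfy $\eta_{j+1}=\varphi(\eta_j)$, then $\eta_0$ lies in the closure of every tail of this sequence.
\end{lemma}

\begin{proof}
The closures of the tails decrease, so they are eventually equal to some set $Z$. As $\varphi$ maps one tail onto the next, it maps $Z\cap U$ onto $Z\cap U'$. Thus $\eta_{j+1}\in Z$ implies $\eta_j\in Z$.
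\end{proof}

\subsection{Skew-Linear and Semilinear Maps}

A \emph{state} is a point $\eta=(n,x)\in\CC^c\times\CC^d$, and $\pi(\eta)=n$ is its \emph{position}. A word $w$ is \emph{skew-linear} if it acts by
\[
w(n,x)=\bigl(n+\ell(w),\,A_w(n)x\bigr),
\]
where $\ell(w)\in\ZZ^c$ is its \emph{shift} and $A_w\in\Mat_d(k[n])$. The \emph{rank of $w$ on} an irreducible closed set $Y\subseteq\CC^c$ is the largest rank of $A_w(n)$ for $n\in Y$.

An additive map $T$ between vector spaces is \emph{semilinear} if $T(\alpha x)=\sigma(\alpha)T(x)$ for some isomorphism $\sigma$ of their scalar fields. Kernels, images and ranks behave as they do for linear maps. A semilinear self-map $T$ is \emph{stable} if $\rk T^2=\rk T$, that is, if $\im T$ and $\ker T$ are complementary. A skew-linear word defines a semilinear map
\begin{gather*}
T_w\colon\CC(Y)^d\to\CC(Y+\ell(w))^d,\\
(T_wf)(n+\ell(w))=A_w(n)f(n).
\end{gather*}
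Its rank is the rank of $w$ on $Y$, and $T_{uw}=T_uT_w$. We call $w$ \emph{stable on $Y$} if $Y+\ell(w)=Y$ and $T_w$ is stable.

For a subspace $U\subseteq K^d$, let $[U]$ be the wedge product of a basis. Two subspaces $U,V$ of complementary dimensions satisfy $U\cap V=0$ exactly when $[U]\wedge[V]\ne0$.

\begin{lemma}\label{lem:tri}
Let $U_i,V_i\subseteq K^d$ be complementary subspaces with $\dim U_i=r$, for $i=1,\dots,p$. If $U_i\cap V_j\neq0$ for all $i<j$, or for all $i>j$, then $p\le2^d$.
\end{lemma}

\begin{proof}
The matrix $([U_i]\wedge[V_j])$ is triangular with non-zero diagonal, and its rank is at most $\binom dr$.
\end{proof}

\begin{lemma}\label{lem:ramsey}
For all $d$ and $p$ there is an $N$ with the following property. Every product of $N$ semilinear self-maps of $K^d$ contains $p$ consecutive non-empty blocks $s_p\cdots s_1$ such that all $s_j\cdots s_i$, $i\le j$, are stable and have the same rank.
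\end{lemma}

\begin{proof}
Color each pair of cut points by the rank of the product between them and by whether that product is stable. For large $N$, Ramsey's theorem gives $\max(p,2^d+2)$ consecutive blocks whose products all have one color. Then $s_j\cdots s_i$ has image $\im s_j$ and kernel $\ker s_i$. If the color were unstable, the spaces $U_i=\im s_i$ and $V_i=\ker s_{i+1}$ would contradict Lemma~\ref{lem:tri}.
\end{proof}

Let $a$ have rank $r$ on $Y$, with $Y+\ell(a)=Y$. The states $a(n,x)$ with $n\in Y$ and $\rk A_a(n)=r$ form a vector bundle $\cE_a$ over an open subset of $Y$.

\begin{lemma}\label{lem:pump}
Let $a$ be stable of rank $r$ on $Y$. Let $q\in Y$ be such that $\rk A_{aa}(q+j\ell(a))=r$ for all $j\ge0$. For every state $\eta$ at position $q$ and every $J$, the state $a\eta$ lies in the closure of $\{a^j\eta:j\ge J\}$. The same holds when the data vector of $\eta$ is replaced by a matrix.
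\end{lemma}

\begin{proof}
If $\rk A_{aa}(n)=r$, then $a$ maps the fiber of $\cE_a$ over $n+\ell(a)$ isomorphically onto the fiber over $n+2\ell(a)$. So $a$ is an isomorphism between open subsets of $\cE_a$, and Lemma~\ref{lem:tail} applies. For matrices, take a direct sum of copies of $\cE_a$.
\end{proof}

\subsection{Programming Model}\label{sec:model}

\begin{definition}\label{def:prog}
A \emph{nested counter program} has counters $n=(n_1,\dots,n_c)$, data variables $x=(x_1,\dots,x_m)$ and a finite control flow graph. Each counter and each location has a \emph{depth} in $\{0,\dots,s\}$. A counter is \emph{visible} at the locations of at least its own depth. An edge from $p$ to $p'$ first executes
\[
\textbf{assume }\gamma(n)\ne0;\qquad x:=A(n)x+b(n).
\]
Here $\gamma$ is a polynomial and the entries of $A$ and $b$ are rational functions, all over $\Qb$ and in the counters visible at $p$. Division by zero blocks the edge. The edge then updates the counters in one of two ways.
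\begin{itemize}
\item If $p$ and $p'$ both have depth $i$, it adds integer constants to the counters of depth $i$.
\item Otherwise their depths must be $i$ and $i+1$, in either order, and it sets the counters of depth $i+1$ to zero.
\end{itemize}
No other counter changes. Runs start at a location of depth $0$. The initial values range over a given closed set defined over $\Qb$, on which the invisible counters are zero.
\end{definition}

The \emph{invariant ideal} $I(p)\subseteq\Qb[n,x]$ consists of the polynomials that vanish on all values with which a run reaches $p$. Relations involving symbolic initial values are obtained by keeping unmodified copies of them. A symbolic parameter is a counter of depth $0$ that never changes.

\begin{example}
The following program has counters $i,k$ of depth $0$ and a counter $j$ of depth $1$.
\begin{center}
\begin{tabular}{l}
\textbf{while} $*$ \textbf{do}\\
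\quad \textbf{local} $j:=0$;\\
\quad \textbf{while} $*$ \textbf{and} $j\ne i$ \textbf{do}\\
\qquad $(a,a'):=((i+j)a+(k-j)a',\ a)$;\\
\qquad $(b,b'):=((i+j)b+(k-j)b',\ b)$;\\
\qquad $t:=(j-k)t$;\quad $j:=j+1$;\\
\quad \textbf{end while}\\
\quad \textbf{if} $*$ \textbf{then} $i:=i+1$ \textbf{else} $k:=k+1$;\\
\textbf{end while}
\end{tabular}
\end{center}
The inner update is a second order recurrence in which all three counters occur, and it is singular when $j=k$. If initially $(a,a',b,b',t)=(1,0,0,1,1)$, then $ab'-a'b-t$ is an invariant at both loop heads.
\end{example}

We remove guards, denominators and locations by homogenizing. Each location $p$ gets a block $(z_p,y_p)$ of $1+m$ coordinates, and $d$ is the total number of these coordinates. For an edge from $p$ to $p'$, let $\tilde\gamma$ be $\gamma$ times the square of a common denominator of $A$ and $b$. The edge writes $\tilde\gamma\cdot(z_p,\,Ay_p+bz_p)$ into the block of $p'$, writes zero into all other blocks, and updates the counters. Thus the edges form a set $E$ of polynomial self-maps of $\CC^c\times\CC^d$.

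Let $\Xi$ be the set of initial states, with $(1,x)$ in the block of the initial location and zero elsewhere. A run that reaches $p$ with data $x$ produces the block $(z,zx)$ with $z\ne0$. A word that is not a run produces the zero vector. Put
\begin{equation}\label{eq:theta}
\Theta=\cl{E^*\Xi}\cup(\CC^c\times\{0\}).
\end{equation}
Then $I(p)$ is the ideal of the image of $\Theta\cap\{z_p\ne0\}$ under the map to $(n,y_p/z_p)$. It is computable from $\Theta$ by elimination.

\section{Polynomial Invariants for Single-Path Loops}\label{sec:single}

We first accelerate one cycle. This is a consequence of known results, but we need it with parameters and for singular matrices.

Let $\FF\supseteq\Qb$ be algebraically closed and let $M\in\GL_r(\FF(t))$. Choose an integer $j_0$ beyond the integer poles of $M$ and $M^{-1}$, choose $\Phi_{j_0}\in\GL_r(\FF)$, and set $\Phi_{j+1}=M(j)\Phi_j$. Let $W(M)$ be the closure over $\FF$ of the points $(j,\Phi_j)$, $j\ge j_0$. By Lemma~\ref{lem:tail} it is the closure of every tail. So all its components dominate the $t$-line, and other choices of $j_0$ and $\Phi_{j_0}$ change it only by a linear change of coordinates. Let $G$ be the Galois group of $\Phi(t+1)=M(t)\Phi(t)$ over $\FF(t)$. We use three facts.

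\begin{itemize}
\item[(G1)] The invertible matrices in the generic fiber of $W(M)$ form a $G$-torsor \cite[Thm.~1.13, Prop.~4.1]{vdps}.
\item[(G2)] If $\FF=\Qb$, then $G$ is computable \cite{feng18}.
\item[(G3)] Let $M$ and $G$ be defined over a finitely generated $\Qb$-algebra $\mathcal O\subseteq\FF$, with $\FF$ algebraic over its fraction field. The homomorphisms $\phi\colon\mathcal O\to\Qb$ for which $\phi(G)$ is the Galois group of $\phi(M)$ are Zariski dense \cite{feng21}.
\end{itemize}

We say that a closed set has the \emph{type of $G$} if its components dominate the $t$-line and its geometric generic fiber has as many components as $G$, all of dimension $\dim G$. By (G1), $W(M)$ has this type. If one set of this type contains another, the two are equal.

\begin{proposition}\label{prop:acc}
Given a word $u$ in the edges of a nested counter program and a closed set $X$ defined over $\Qb$, one can compute $\cl{u^*X}$.
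\end{proposition}

\begin{proof}
The word $u$ either shifts a counter or sets it to a constant. After one application, counters of the second kind no longer change. Treating $X$ and $\cl{uX}$ separately, we may therefore assume that $u$ is skew-linear, and also that $X$ is irreducible.

Let $(\nu,x_0)$ be the generic point of $X$ over $\Qb$, and let $\FF$ be the algebraic closure of $\Qb(\nu,x_0)$. Put $A(t)=A_u(\nu+t\ell(u))$ and $x_{j+1}=A(j)x_j$. It suffices to find the ideal of the points $(j,x_j)$ over $\FF$. Substituting $n=\nu+t\ell(u)$, eliminating $t$ and contracting to $\Qb[n,x]$ are standard Gr\"obner basis operations.

The rank $r$ of $A(t-1)\cdots A(t-j)$ is constant for $j\ge d$. Let $P(t)$ consist of $r$ independent columns of this product for $j=d$. Then $A(t)P(t)=P(t+1)M(t)$ with $M\in\GL_r(\FF(t))$. For $j$ beyond a computable bound we get $x_j=P(j)\Phi_jy$ with a computable $y\in\FF^r$. It remains to compute $W(M)$.

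For a polynomial $f$, the sequence $f(j,\Phi_j)$ is holonomic, so we can decide whether it is zero. Hence we can enumerate ideals $J_1\subseteq J_2\subseteq\cdots$ that are eventually equal to the ideal $J$ of $W(M)$. We need a stopping criterion. If $\FF=\Qb$, we compute $G$ by (G2) and stop when the zero set of $J_i$ has the type of $G$.

For general $\FF$, we also enumerate the specializations $\phi$ of the coefficients of $M$ to $\Qb$ for which $\phi(M)$ is defined and invertible. For each of them we compute the ideal $J_\phi$ of $W(\phi(M))$. The affine Hilbert functions satisfy
\[
H(J_\phi)\le H(J)\le H(J_i).
\]
For the first inequality, start both sequences with the identity matrix at the same large index. One is then a specialization of the other, and specialization does not increase the rank of the matrix of values of the monomials of bounded degree. We stop when $H(J_\phi)=H(J_i)$ for some pair $(\phi,i)$, which forces $J_i=J$.

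Such a pair exists. Choose $\mathcal O$ as in (G3) so that $J$ is defined over it as well. For $\phi$ in a dense open set, the following properties are preserved. The ideal $\phi(J)$ is radical and has the Hilbert function of $J$. Its zero set $W'$ has the type of $\phi(G)$, is invariant under $(t,\Phi)\mapsto(t+1,\phi(M)(t)\Phi)$, and has invertible matrices in its generic fiber. By (G3), for one of these $\phi$ the group $\phi(G)$ is the Galois group of $\phi(M)$. Start the specialized sequence at a point of $W'$ with invertible $\Phi$ and a large integer $t$. Then $W(\phi(M))\subseteq W'$ and both have the same type. So they are equal, and $H(J_\phi)=H(J)$.
\end{proof}

Accelerating the individual branches of a loop is not enough.

\begin{example}
Start with $i=j=0$. One branch tests $i\ne j+1$ and increments $i$. The other tests $i\ne j$ and increments $j$. The invariant ideal is $\langle(i-j)(i-j-1)\rangle$. Neither branch can be taken twice in a row, so any finite composition of the two accelerated branches reaches only finitely many states. One has to accelerate the cycle formed by both. The same effect occurs without guards, if the branches instead multiply a data variable by $j+1-i$ and by $i-j$.
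\end{example}

\section{Extension to Multi-Path and Nested Loops}\label{sec:ext}

\subsection{Iteration Preserves Flattability}

Consider one scope of a program. A complete execution of an inner scope acts on it like a single edge that leaves its counters unchanged. There are infinitely many such executions, so we need a statement about infinite alphabets.

\begin{theorem}\label{thm:star}
Let $\Sigma\subseteq E^*$ be a language whose words act as skew-linear maps on a space $\CC^c\times\CC^d$ and have only finitely many different shifts. If $\Sigma$ is flattable on this space, then so is $\Sigma^*$.
\end{theorem}

Until the end of Section~\ref{sec:proof} we fix such a $\Sigma$ and write $S=\Sigma^*$. Lengths, factors and suffixes refer to the alphabet $\Sigma$. The suffixes of a word are the initial parts of the corresponding run.

Section~\ref{sec:bounded} treats runs that move far only in directions in which the starting position is already generic. Section~\ref{sec:walk} shows how to steer a run past the hypersurfaces where ranks drop. Section~\ref{sec:proof} combines the two.

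\subsection{Runs with Bounded Displacement}\label{sec:bounded}

Fix $\nu\in\CC^c$ and put $K=k(\nu)$. The \emph{locus} $P$ of $\nu$ is the zero set of all polynomials over $k$ that vanish at $\nu$. Let
\[
\Lambda=\{\ell\in\ZZ^c:P+\ell=P\}.
\]
As $P$ is closed, it is invariant under the complex span $\CC\Lambda$, so $\Lambda=\ZZ^c\cap\CC\Lambda$. Each $\ell\in\Lambda$ gives a $k$-automorphism $\sigma^\ell$ of $K$ with $\nu\mapsto\nu+\ell$. Consider the monoid $\MM=\Lambda\times\Mat_d(K)$ with product
\[
(\ell,A)(\ell',A')=(\ell+\ell',\ \sigma^{\ell'}(A)A').
\]
A word $w$ with shift in $\Lambda$ is represented by $(\ell(w),A_w(\nu))$, and this respects products. The element $(\ell,A)$ acts on $K^d$ by the semilinear map $x\mapsto\sigma^{-\ell}(Ax)$. It is determined by this map and its shift.

We give $\MM$ the Zariski topology, whose closed sets are defined by polynomials over $K$. The product is continuous in $(\ell,A)$, because $\sigma^{\ell'}$ is a homeomorphism. It is continuous in $(\ell',A')$, because $\sigma^{\ell'}(A)$ is a rational function of $\ell'$ with no poles on $\Lambda$. This separate continuity implies that $\cl X\cdot\cl{X'}\subseteq\cl{XX'}$ and that products of irreducible sets are irreducible. Chains of irreducible closed sets have length at most $c+d^2$.

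\begin{lemma}\label{lem:group}
Let $G\subseteq\MM$ be a group, generated as a group by a subsemigroup $H$. Then $G$ lies in the closure of a finite union of sets $h_1^+\cdots h_s^+$, where $h_i\in H$ and $h^+=\{h,h^2,\dots\}$.
\end{lemma}

\begin{proof}
We take closures in $G$, where translations are homeomorphisms. Call a set \emph{covered} if it lies in the closure of a finite union as in the statement. Finite unions, products and closures of covered sets are covered.

A non-empty closed subsemigroup $Z$ of $G$ is a group. Indeed, for $z\in Z$ the chain of the $z^jZ$ stabilizes, so $zZ=Z$. Hence $\cl{h^+}$ is a group for $h\in H$, and every single element of $G$ is covered.

Consider the irreducible closed covered sets that contain $1$. This family is closed under conjugation and under closures of products. It therefore has a largest member $G_1$, which is a normal subgroup. For $h\in H$, translation by $h$ permutes the components of $\cl{h^+}$. So a power of $h$ lies in a component containing $1$, and hence in $G_1$. The image of $H$ in $G/G_1$ thus consists of torsion elements. It is then a group, so it is all of $G/G_1$.

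Let $G_0$ consist of the elements of $G$ with shift zero. The group $G/G_1G_0$ is a torsion quotient of a subgroup of $\ZZ^c$, so it is finite. By restriction to the common image of its elements, $G_0$ is a subgroup of some $\GL_r(K)$, and $G_0\cap G_1$ is closed and normal in it. The quotient of their closures in $\GL_r$ is an affine algebraic group defined over $K$ \cite[Thm.~6.8]{borel}. So the torsion group $G_0/(G_0\cap G_1)$ embeds in some $\GL_{r'}(K)$. As $K$ is finitely generated, only finitely many roots of unity have degree at most $r'$ over $K$. This group therefore has bounded exponent, and it is finite by Burnside's theorem. Thus $G_1$ has finite index in $G$, and $G$ is covered.
\end{proof}

\begin{lemma}\label{lem:short}
Let $S_\Lambda$ be the set of words in $S$ with shift in $\Lambda$. There are an integer $N$ and a flat $F\subseteq S_\Lambda$ such that for all $w_1,\dots,w_N\in S_\Lambda$ there are $i<j$ with
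\[
w_N\cdots w_1\eta\in\cl{w_N\cdots w_{j+1}\,F\,w_{i-1}\cdots w_1\eta}
\]
for every state $\eta$ with position in $\nu+\Lambda$.
\end{lemma}

\begin{proof}
We identify words with their images in $\MM$. For each $r$, consider the tensors $[\im f]\otimes[\ker f]$ of the stable $f\in S_\Lambda$ of rank $r$. Choose finitely many such $f$, called \emph{test words}, whose tensors span all the others. The elements of $\MM$ with the same image and kernel as a test word $f$ form a group. Let $H_f$ be its intersection with $S_\Lambda$. By Lemma~\ref{lem:group}, there is a flat $F\subseteq S_\Lambda$ whose closure contains the group generated by $H_f$, for every test word $f$.

Take $N$ from Lemma~\ref{lem:ramsey} with $p=4$, and merge the two middle blocks. We obtain a factor $s_3s_2s_1$ with $s_2=w_j\cdots w_i$ and $i<j$, in which all products of consecutive blocks are stable of the same rank $r$. The linear form
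\[
\alpha\otimes\beta\mapsto(\alpha\wedge[\ker s_3])\cdot([\im s_1]\wedge\beta)
\]
is non-zero at the tensor of $s_2$. It is therefore non-zero at the tensor of some test word $f$. So $\im f$ is complementary to $\ker s_3$, and $\im s_1$ is complementary to $\ker f$. Since $s_3s_2s_1$ is stable, $\im s_3$ is complementary to $\ker s_1$. It follows that
\[
y=fs_1s_3f\quad\text{and}\quad y'=fs_1(s_3s_2s_1)s_3f
\]
have rank $r$ and lie in $H_f$. Put $\gamma=fy^{-1}y'y^{-1}f$, an element of the group generated by $H_f$. Then
\[
fs_1(s_3\gamma s_1)s_3f=y'=fs_1(s_3s_2s_1)s_3f.
\]
Both maps in parentheses vanish on $\ker s_1$ and take values in $\im s_3$. Moreover, $fs_1$ is injective on $\im s_3$, and $\im(s_3f)$ is complementary to $\ker s_1$. So the two maps agree. Their shifts agree too, and hence $s_3s_2s_1=s_3\gamma s_1$ with $\gamma\in\cl F$.

By separate continuity, $w_N\cdots w_1$ lies in the closure of the set $w_N\cdots w_{j+1}Fw_{i-1}\cdots w_1$ in $\MM$. For $\eta=(\nu+\lambda,x)$, apply the continuous map $(\ell,A)\mapsto(\nu+\lambda+\ell,\sigma^\lambda(A)x)$.
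\end{proof}

\begin{proposition}\label{prop:box}
Let $D\subset\ZZ^c$ be finite, and let $S_D$ consist of the words in $S$ all of whose suffixes have shift in $D+\Lambda$. For each state $\xi$ at position $\nu$ there is a flat $B\subseteq S$ with $S_D\xi\subseteq\cl{B\xi}$.
\end{proposition}

\begin{proof}
The positions $\nu+v$, $v\in D$, have the same $K$ and $\Lambda$. Apply Lemma~\ref{lem:short} to each of them. Let $N$ be the largest of the resulting integers and $F$ the union of the flat languages.

Consider a product of elements of $\Sigma\cup F$ whose partial shifts all lie in $D+\Lambda$. If it has more than $|D|(N+1)$ factors, then $N+1$ of its partial shifts are congruent modulo $\Lambda$. Up to closure, the lemma then replaces at least two factors by one element of $F$. The new products again have their partial shifts in $D+\Lambda$. By induction, $S_D\xi$ lies in the closure of $(\Sigma\cup F)^{\le|D|(N+1)}\xi$. This language is flattable by Lemma~\ref{lem:flat}.
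\end{proof}

\subsection{Avoiding Singular Positions}\label{sec:walk}

The next lemma concerns positions only. Let $\cG$ be a semigroup of \emph{moves}, with an additive shift $\ell\colon\cG\to\ZZ^e$, where $e\ge1$. Each move is \emph{enabled} on a non-empty Zariski open subset of $\CC^e$. If $h$ is enabled at $q$ and $h'$ is enabled at $q+\ell(h)$, then $h'h$ is enabled at $q$. Let $R\subseteq\ZZ^e$ be a set that contains $q+\ell(h)$ whenever $q\in R$ and $h$ is enabled at $q$. By a \emph{form} we mean a non-zero rational linear form.

\begin{lemma}\label{lem:walk}
Suppose that there is a finite set $\cW_0$ of forms such that the following hold.
\begin{itemize}
\item[(a)] The shifts of the moves span $\QQ^e$.
\item[(b)] There are a move $u_0$ and a dense subset of $R$ on which each $L\in\cW_0$ has the same non-zero sign as on $\ell(u_0)$.
\item[(c)] Let $L$ be a form that is positive on the shift of some move and not proportional to any member of $\cW_0$, and let $\kappa\in\QQ$. Then $L(\ell(h))$ is unbounded above on the moves $h$ that are enabled somewhere on $\{L=\kappa\}$.
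\end{itemize}
Then there are $q\in R$ and moves $u,g_1,\dots,g_e$ such that the points $q+\ell(h)$, for $h\in g_e^*\cdots g_1^*u^+$ enabled at $q$, are dense in $\CC^e$.
\end{lemma}

\begin{proof}
\emph{Choosing a direction.} Choose moves $g_1,\dots,g_e$ with independent shifts. The integer zeros of a non-zero complex polynomial are zeros of a non-zero integer polynomial, as one sees by expanding its coefficients in a $\QQ$-basis. So there is an integer polynomial $\Delta_0\ne0$ such that $u_0,g_1,\dots,g_e$ are enabled at all integer points with $\Delta_0\ne0$.

The products of $u_0,g_1,\dots,g_e$ whose shifts have the signs of $\ell(u_0)$ on $\cW_0$ have a dense set of shifts: fix the number of each $g_i$ and use many copies of $u_0$. Choose such a product $u$ whose shift $v\neq0$ is not a zero of the leading form of $\Delta_0$. There is a product $\Delta$ of integer translates of $\Delta_0$ such that $u$ is enabled at all integer points with $\Delta\ne0$. Each factor of $\Delta$ keeps its full degree on every line of direction $v$.

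It suffices to find $q\in R$ with
\begin{equation}\label{eq:ray}
\Delta(q+jv)\ne0\quad\text{for all }j\ge0.
\end{equation}
Indeed, no translate of $\Delta_0$ vanishes on a line of direction $v$. So each fixed $h\in g_e^*\cdots g_1^*$ is enabled at $q+jv$ for almost all $j$. The closure of the points in the statement then contains all the lines $q+\ell(h)+\CC v$, whose union is dense.

\step{Non-linear factors.} Call $q\in\ZZ^e$ \emph{clean} if no $\QQ$-irreducible factor of $\Delta$ of degree at least $2$ vanishes on $q+\ZZ v$. Let $f$ be such a factor, with integer coefficients, and let $q_0\in\ZZ^e$. The polynomial
\[
f\bigl(q_0+t_1\ell(g_1)+\dots+t_e\ell(g_e)+\theta v\bigr)\in\ZZ[t_1,\dots,t_e,\theta]
\]
is irreducible over $\QQ$. It has degree at least $2$ in $\theta$, with constant leading coefficient. By Hilbert's irreducibility theorem it stays irreducible for some $t\in\ZZ^e$. By Chebotarev's theorem this specialization has no root modulo infinitely many primes.

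Use a different prime for each $f$, and apply the Chinese remainder theorem. This gives a residue class of vectors $t$ for which $q_0+\sum t_i\ell(g_i)$ is clean. The lattice spanned by the $\ell(g_i)$ has finitely many cosets in $\ZZ^e$. Hence there is a finite set $\mathcal J$ of products of the $g_i$ such that, for each $q\in\ZZ^e$, the point $q+\ell(h)$ is clean for some $h\in\mathcal J$.

\step{Linear factors.} Let $\cW$ consist of the forms in $\cW_0$ and the linear parts of the linear factors of $\Delta$, all scaled so that $L(v)=1$. Distinct members of $\cW$ are then not proportional. Choose $\beta>0$ such that each linear factor vanishes only where its form $L$ satisfies $|L|\le\beta$.

Consider dense sets $Q\subseteq R$ on which each $L\in\cW$ has a constant non-zero sign, this sign being positive for the forms from $\cW_0$. Such sets exist by (b). Take one with the fewest negative forms. After removing finitely many hypersurfaces, all moves in $\mathcal J$ are enabled on $Q$ and all $|L|$ are as large as we wish. We then translate a dense part of $Q$ by a single move from $\mathcal J$. So we may assume that all points of $Q$ are clean and satisfy $|L|>\beta$ for all $L\in\cW$. If no form is negative, every $q\in Q$ satisfies~\eqref{eq:ray}.

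Otherwise, shrink $Q$ so that the values $L(q)$, $L\in\cW$, are distinct and always in the same order. Let $L$ be the largest negative form. It does not come from $\cW_0$. For $q\in Q$, let $q'$ be the first point $q+jv$ with $L(q')\ge-\beta$. The polynomial $\Delta$ does not vanish at the earlier points, so $q'\in R$. As $L(q')$ takes only finitely many values, we may assume that it is a constant $\kappa$.

Now $q\mapsto q'$ is the projection along $v$ onto the hyperplane $H=\{L=\kappa\}$, so the set $Q'$ of all $q'$ is dense in $H$. For every other $L'\in\cW$, the number
\[
L'(q')-\kappa=L'(q)-L(q)
\]
has the sign of $L'(q)$, and $L'$ is not constant on $H$.

By (c), there are moves $h_1,h_2,\dots$, each enabled on a dense open subset of $H$, for which the numbers $\kappa+L(\ell(h_i))$ are positive and distinct. For each $i$, remove from $Q'$ the points where $h_i$ is not enabled, and those where $|L'-\kappa|\le|\kappa|+|L'(\ell(h_i))|$ for some $L'\ne L$. Translate the rest by $\ell(h_i)$. This gives a subset of $R$ that is dense in $H+\ell(h_i)$. On it $L$ is positive and all other signs are as on $Q$. The union over all $i$ is dense in $\CC^e$ and has fewer negative forms than $Q$, a contradiction.
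\end{proof}

\subsection{Proof of Theorem~\ref{thm:star}}\label{sec:proof}

For a state $\eta$, let $\Omega(\eta)=\cl{S\eta}$, and let $\tau(\eta)$ be the transcendence degree of its position over $k$. Call $\eta$ \emph{good} if $S$ is flattable at $\eta$, and \emph{bad} otherwise. Suppose that bad states exist. Among them choose $\xi$ with $\tau(\xi)$ maximal and, subject to this, with $\Omega=\Omega(\xi)$ minimal.

Let $\nu=\pi(\xi)$, with locus $P$ and lattice $\Lambda$ as in Section~\ref{sec:bounded}. Let $k'$ be the algebraic closure of $k(\xi)$. Generic points are taken over $k'$. Call $\eta\in\Omega$ \emph{full} if $\Omega(\eta)=\Omega$, and \emph{attained} if $\eta\in\cl{B\xi}$ for some flat $B\subseteq S$.

We will find an attained full state $\eta$ with $\tau(\eta)>\tau(\xi)$. Such a state is good, so $\Omega=\cl{B'\eta}\subseteq\cl{B'B\xi}$ for some flat $B'\subseteq S$. This contradicts the choice of $\xi$.

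\step{Step 1: The positions of full states do not lie in finitely many cosets of $\CC\Lambda$.}
Suppose that they do. Then there is a finite $D\subset\ZZ^c$ containing $0$ such that no full state has its position in $\nu+v+\CC\Lambda$ with $v\in\ZZ^c\setminus(D+\Lambda)$. For each run from $\xi$ that is not in $S_D$, take the first state whose shift lies outside $D+\Lambda$. Let $X$ be the closure of these states.

They lie in $\Sigma S_D\xi$, so $X\subseteq\cl{B_1\xi}$ for a flat $B_1\subseteq S$, by Proposition~\ref{prop:box} and Lemma~\ref{lem:flat}. Since $\Sigma$ has finitely many shifts, their shifts lie in finitely many cosets of $\Lambda$. So a generic point $\eta$ of a component of $X$ has its position in some $\nu+v+\CC\Lambda$ as above, and it is not full. It specializes to a state in $S\xi$, so $\tau(\eta)\ge\tau(\xi)$. By the choice of $\xi$, the state $\eta$ is good. Lemma~\ref{lem:flat} gives $SX\subseteq\cl{B_2B_1\xi}$ for a flat $B_2\subseteq S$. As $S\xi\subseteq S_D\xi\cup SX$, Proposition~\ref{prop:box} shows that $\xi$ is good, a contradiction.

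\step{Step 2: The relevant positions form an affine space.}
Let $C$ be a component of $\Omega$ that contains $\xi$, and put $Y=\cl{\pi(C)}$. A word maps each component of $\Omega$ into a component whose projection has at least the same dimension. So for each $j$, the components with projections of dimension at least $j$ form an $S$-invariant set. Consequently, full states lie only on components whose projection has the least dimension $e$. In particular, $\dim Y=e$.

Let $O$ be the set of points of $C$ that lie on no other component. Put $\Gamma=\{\ell\in\ZZ^c:Y+\ell=Y\}$. Since $wC$ is irreducible,
\begin{equation}\label{eq:O}
wC\cap O\ne\emptyset\quad\text{implies}\quad wC\subseteq C\text{ and }\ell(w)\in\Gamma.
\end{equation}
The set $S\xi\cap O$ is dense in $C$, so $Y\subseteq\nu+\CC\Gamma$. As $Y$ is invariant under $\CC\Gamma$, we get $Y=\nu+\CC\Gamma$ and $\Gamma=\ZZ^c\cap\CC\Gamma$.

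Every component of $\Omega$ contains a state $w\xi$ that lies on no other component, and then it contains $wC$. If its projection has dimension $e$, the closure of that projection is $Y+\ell(w)$. Thus \emph{the positions of full states lie in finitely many translates of $Y$.}

By Step~1, $\Gamma\not\subseteq\Lambda$, and so $e\ge1$. The locus of a generic point of $Y$ contains $\nu$ and is invariant under $\Gamma$, so it strictly contains $P$. Such a point therefore has transcendence degree greater than $\tau(\xi)$ over $k$. From now on, a \emph{generic position} is a generic point of $Y$. It is enough to find an attained full state with generic position.

\step{Step 3: Recognizing full states.}
For a generic position $\mu$, let $\delta$ be the sum of the degrees of the components of
\[
\cl{\{(\mu+\ell(w),A_w(\mu)):w\in S\}}.
\]
Generic positions are conjugate, so $\delta$ does not depend on $\mu$. Each set $\Omega(\mu,x)$ is the closure of a linear image of this set. It therefore has degree at most $\delta$, and it is defined by polynomials of degree at most $\delta$ \cite[Lemma~2, Prop.~3]{heintz}.

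Let $Z$ be the set of $\eta\in\Omega$ for which some polynomial of degree at most $\delta$ vanishes on $S\eta$ but not on $S\xi$. Equivalently, the matrix $(f(w\eta))$, indexed by $w\in S$ and the monomials $f$ of degree at most $\delta$, has smaller rank at $\eta$ than at $\xi$. So $Z$ is closed and defined over $k'$. It is $S$-invariant and contains no full state. By the choice of $\delta$, \emph{every state in $\Omega\setminus Z$ with generic position is full.}

\step{Step 4: Reversible moves.}
Let
\[
\mathcal T=\{w\in S:wC\subseteq C,\ wC\not\subseteq Z\}.
\]
This set contains the empty word, and its words have shifts in $\Gamma$. Choose $g\in\mathcal T$ with the least rank $r$ on $Y$, and let $\cE=\cE_g$ be its bundle. Define the set of moves by
\[
\cG=\{gw:\ \ell(w)\in\Gamma\text{ and }gwg\text{ has rank }r\text{ on }Y\}.
\]
A move $h$ is \emph{enabled} at $q\in Y$ if $A_{hg}(q-\ell(g))$ has rank $r$. This means that $\cE$ has a fiber over $q$ and that $A_h(q)$ is injective on it. Since $g$ is applied last in $h$, this fiber is then mapped isomorphically onto the fiber over $q+\ell(h)$. So $\cG$ is a semigroup, and enabled moves compose as required in Section~\ref{sec:walk}.

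Each move is an isomorphism between open subsets of $\cE$, and it is enabled at all generic positions. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:rev}
\eta\in\cl{h^+\eta}\quad\text{if }h\in\cG\text{ and }\eta\in\cE\text{ has generic position.}
\end{equation}

Let $Z_0$ be the union of those components of $Z\cap\cE$ whose positions are dense in $Y$. Call the states in $(\Omega\cap\cE)\setminus Z_0$ \emph{live}. A live state with generic position is not in $Z$, so it is full.

An enabled move $h$ takes a live state $\eta$ to a live state. Suppose instead that $h\eta$ lies on a component $Z_1$ of $Z_0$. The preimage of $Z_1$ under the isomorphism $h$ is irreducible, contains $\eta$, and has dense positions. Its generic point $\eta_1$ satisfies $h\eta_1\in Z$, so $\eta_1\in Z$ by~\eqref{eq:rev}. The whole preimage thus lies in $Z_0$, which contradicts the assumption on $\eta$.

Identify $\nu+\Gamma\subset Y$ with $\ZZ^e\subset\CC^e$, and let $R$ be the set of positions of live states in $S\xi$. Suppose that Lemma~\ref{lem:walk} applies. It gives a flat $B\subseteq S$ such that the live states in $B\xi$ have dense positions in $Y$. Their closure in $\cE$ has a component with dense positions, and this component is not contained in $Z_0$. Its generic point is attained, is live and has generic position. It is therefore full, as required. It remains to verify the hypotheses of the lemma.

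\step{Step 5: The set $\cW_0$ and hypothesis (c).}
Let $\zeta$ be a generic point of $C$. Then $g\zeta$ has generic position and lies in $\cE\setminus Z$, so it is live and full. For each move $gw$, the state $gwg\zeta$ is likewise live and full. Hence all states on the run from $g\zeta$ to $gwg\zeta$ are full. By Step~2, the shifts of the suffixes of $w$ lie in finitely many cosets of $\Gamma$, which do not depend on the move.

By the pigeonhole principle and Lemma~\ref{lem:ramsey}, there is an $N_0$ with the following property. If $gw$ is a move and $|w|\ge N_0$, then
\[
w=y\,s_p\cdots s_1z,\qquad p=2^d,\qquad|s_p\cdots s_1z|\le N_0,
\]
where the $s_i$ are non-empty with shifts in $\Gamma$, and all $s_j\cdots s_i$ are stable on $Y+\ell(z)$. For $0\le i\le p$, consider the subspaces
\[
U_i=\im T_{s_i\cdots s_1zg},\qquad V_i=\ker T_{gys_p\cdots s_{i+1}}
\]
of $\CC(Y+\ell(z))^d$. Both $g$ and $gwg$ have rank $r$ on $Y$, so $U_i$ has dimension $r$ and is complementary to $V_i$. By Lemma~\ref{lem:tri}, $U_i\cap V_j=0$ for some $i<j$. Hence \emph{deleting the stable factor $s_j\cdots s_{i+1}$ from $gw$ leaves a move.}

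Call $(y,a,z)$ a \emph{pump} if $gyaz$ is a move, $|a|\le N_0$, and $a$ is stable on $Y+\ell(z)$. Only finitely many shifts $\ell(a)$ occur in pumps. Fix one pump for each of them. Its \emph{exceptional set} consists of the $q\in Y$ at which $gyaz$ is not enabled or $A_{aa}(q+\ell(z))$ has less than its generic rank. This is a proper closed subset of $Y$, so it contains only finitely many hyperplanes. Let $\cW_0$ contain one form for each rational direction of a hyperplane in one of these finitely many exceptional sets.

Let $L$ and $\kappa$ be as in (c). By taking powers, we see that $L$ is unbounded above on the shifts of moves. It takes only finitely many values on the moves $gw$ with $|w|<N_0$. Take a shortest move on which $L$ exceeds all these values. By minimality, its deletable stable factor has a shift on which $L$ is positive. So one of the fixed pumps $(y,a,z)$ has $L(\ell(a))>0$.

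No translate of $H=\{L=\kappa\}$ is contained in the exceptional set of this pump. As $\CC$ is uncountable, there is a $q\in H$ such that all $q+j\ell(a)$, $j\ge0$, avoid that set. Apply Lemma~\ref{lem:pump} to the matrix $A_{zg}(q-\ell(g))$ at position $q+\ell(z)$. Having rank at least $r$ after applying $gy$ is an open condition, and it holds after one application of $a$. It therefore holds after $j$ applications, for infinitely many $j$. For these $j$, the word $gya^jz$ is a move enabled at $q$. The values of $L$ on the shifts of these moves are unbounded above, which proves (c).

\step{Step 6: Hypotheses (a) and (b).}
Let $\mathcal A$ be the set of $w\in S$ such that
\[
w\xi\in O,\qquad gw\xi\notin Z,\qquad\rk A_g(\pi(w\xi))=r.
\]
These conditions place $w\xi$ in a dense open subset of $C$, so $\ell(\mathcal A)$ is dense in $\CC\Gamma$. For $w\in\mathcal A$ the state $gw\xi$ is live, so $\ell(gw)\in R$. By~\eqref{eq:O} we also have $gw\in\mathcal T$.

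The set of $\eta\in O$ with $gw\eta\notin Z$ is non-empty and open in $\Omega$. Since $g\zeta$ is full, this set contains $bg\zeta$ for some $b\in S$. By~\eqref{eq:O}, $bC\subseteq C$, and so $gwbg\in\mathcal T$. By the minimality of $r$, this word has rank $r$ on $Y$. Thus $gwb$ is a move.

The word $b$ can be taken from a finite set. Indeed, consider the vectors $(\bigwedge^rT_b)[\im T_g]$ for all $b$ with $\ell(b)\in\Gamma$. Finitely many of them span the others over $\CC(Y)$. The word $gwb$ is a move exactly when the semilinear map $\bigwedge^rT_{gw}$ does not annihilate the vector of $b$. If this holds for some $b$, it holds for one of the finitely many spanning vectors.

We now pass to a subset of $\mathcal A$ with dense shifts on which $b$ is constant. We may also assume that each $L\in\cW_0$ has one fixed non-zero sign on all of $\ell(w)$, $\ell(gw)$ and $\ell(gwb)$. The shifts $\ell(gwb)$ are dense, which gives (a). The points $\ell(gw)\in R$, together with any one of the moves $u_0=gwb$, give (b). This completes the proof of Theorem~\ref{thm:star}.\qed

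\subsection{The Ideal of Polynomial Invariants}

\begin{theorem}\label{thm:main}
There is an algorithm that, given a nested counter program as in Definition~\ref{def:prog}, computes a basis of the invariant ideal $I(p)$ for each location $p$.
\end{theorem}

\begin{proof}
We first show that the set $\Theta$ of~\eqref{eq:theta} is reached by a flat language. Let $E_i$ be the set of edges within depth $i$. Let $E_i^{\rm in}$ and $E_i^{\rm out}$ be the sets of edges from depth $i$ to depth $i+1$ and back. Let $\St_i$ be the space of states in which the counters of depth greater than $i$ are zero. Define
\[
\Sigma_s=E_s,\qquad\Sigma_i=E_i\cup E_i^{\rm out}\,\Sigma_{i+1}^*\,E_i^{\rm in}\quad(i<s).
\]
The words of $\Sigma_i$ act on $\St_i$ as skew-linear maps. Inner scopes do not change outer counters, so their shifts are zero or shifts of edges in $E_i$. Finite languages are flattable. By downward induction on $i$, Lemma~\ref{lem:flat} and Theorem~\ref{thm:star} show that $\Sigma_i$ and $\Sigma_i^*$ are flattable on $\St_i$.

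Every run belongs to one of the languages
\[
\Sigma_i^*E_{i-1}^{\rm in}\Sigma_{i-1}^*\cdots E_0^{\rm in}\Sigma_0^*,\qquad0\le i\le s.
\]
By Lemma~\ref{lem:flat}, there are therefore words $u_1,\dots,u_t$ with
\begin{equation}\label{eq:flat}
\Theta=\cl{u_t^*\cdots u_1^*\,\Xi}\cup(\CC^c\times\{0\}).
\end{equation}

Fix an enumeration of $E^*$ in which every word occurs infinitely often. The algorithm is as follows.
\begin{enumerate}
\item Set $X:=\Xi\cup(\CC^c\times\{0\})$.
\item While $aX\not\subseteq X$ for some $a\in E$, take the next word $u$ and set $X:=\cl{u^*X}$, using Proposition~\ref{prop:acc}.
\item Compute the ideals $I(p)$ from $X$ as in Section~\ref{sec:model}.
\end{enumerate}
The test in the second step is decidable with Gr\"obner bases. The set $X$ only grows and stays inside $\Theta$. When it is invariant under $E$, it equals $\Theta$. By~\eqref{eq:flat}, this happens at the latest when $u_1,\dots,u_t$ have been processed in this order.
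\end{proof}

\section{Limits of the Approach}\label{sec:limits}

The high cost of the algorithm is unavoidable, and so is some restriction on resets. Both facts follow from classical results on Petri nets. The second reduction is essentially the one in~\cite{hopw23}.

\begin{proposition}
(i) No algorithm as in Theorem~\ref{thm:main} runs in primitive recursive time, even for programs of depth $0$ without data variables.

(ii) If edges may also set arbitrary counters to zero, the invariant ideals are not computable.
\end{proposition}

\begin{proof}
A Petri net is a program with one counter for each place. A transition that needs $m$ tokens in place $i$ uses the guard
\[
n_i(n_i-1)\cdots(n_i-m+1)\ne0
\]
and adds its effect to the counters. A finite reachability set is the zero set of the invariant ideal. Inclusion between two finite reachability sets cannot be decided in primitive recursive time~\cite{mm}, while inclusion between the zero sets of given ideals can. This proves (i).

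With resets, the same encoding covers reset Petri nets. The reachability set is finite exactly when the invariant ideal is zero-dimensional. Finiteness is undecidable for these nets~\cite{dfs}, which proves (ii).
\end{proof}

Equality tests on the counters also make the problem undecidable, since they allow the simulation of two-counter machines.

\section{Conclusion and Future Work}\label{sec:concl}

All polynomial invariants are computable for non-deterministic programs that are affine in their data, with coefficients that are rational in any number of properly scoped counters. The proof also shows that cycle acceleration is complete for this class. Any procedure that computes exact closures for single cycles and tries all cycles fairly will terminate.

Three questions remain open. First, we know no upper bound on the complexity, because the minimal counterexample in Section~\ref{sec:proof} is not constructive. It would be useful to know what happens for a fixed number of counters.

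Second, an inner scope in our model cannot change the counters of an enclosing scope. Allowing this would give infinitely many shifts in Theorem~\ref{thm:star}, and Step~5 would need a new argument.

Third, one may ask for the invariants of nested loops that must run up to an exact bound, such as an inner loop from $0$ to the value of the outer counter. Their summaries are definite sums and products, which our treatment of loop conditions over-approximates.

\begin{thebibliography}{99}

\bibitem{answ} R. Ait El Manssour, M. Naraghi, M. Shirmohammadi, and J. Worrell. Algebraic closure of matrix sets recognized by 1-VASS. arXiv:2507.09373, 2025.

\bibitem{bfls} S. Bardin, A. Finkel, J. Leroux, and Ph. Schnoebelen. Flat acceleration in symbolic model checking. In \emph{Proc. ATVA}, 2005.

\bibitem{borel} A. Borel. \emph{Linear Algebraic Groups}. Second edition, Springer, 1991.

\bibitem{bcsw} A. Buna-Marginean, V. Cheval, M. Shirmohammadi, and J. Worrell. On learning polynomial recursive programs. \emph{Proc. ACM Program. Lang.} 8 (POPL), 2024.

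\bibitem{djk} H. Derksen, E. Jeandel, and P. Koiran. Quantum automata and algebraic groups. \emph{J. Symbolic Comput.} 39, 2005.

\bibitem{dfs} C. Dufourd, A. Finkel, and Ph. Schnoebelen. Reset nets between decidability and undecidability. In \emph{Proc. ICALP}, 1998.

\bibitem{feng18} R. Feng. On the computation of the Galois group of linear difference equations. \emph{Math. Comp.} 87, 2018. arXiv:1503.02239.

\bibitem{feng21} R. Feng. Difference Galois groups under specialization. \emph{Trans. Amer. Math. Soc.} 374, 2021. arXiv:1708.07944.

\bibitem{gx} D. Ghioca and J. Xie. Algebraic dynamics of skew-linear self-maps. arXiv:1803.03931, 2018.

\bibitem{glsw} R. Guttenberg, N. Lhote, M. Shirmohammadi, and J. Worrell. Burnside problems for matrix semigroup quotients with applications to border complexity. arXiv:2611.26102, 2026.

\bibitem{heintz} J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.} 24, 1983.

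\bibitem{hopw18} E. Hrushovski, J. Ouaknine, A. Pouly, and J. Worrell. Polynomial invariants for affine programs. In \emph{Proc. LICS}, 2018.

\bibitem{hopw23} E. Hrushovski, J. Ouaknine, A. Pouly, and J. Worrell. On strongest algebraic program invariants. \emph{J. ACM} 70, 2023.

\bibitem{hjk17} A. Humenberger, M. Jaroschek, and L. Kov\'acs. Automated generation of non-linear loop invariants utilizing hypergeometric sequences. In \emph{Proc. ISSAC}, 2017.

\bibitem{hjk18} A. Humenberger, M. Jaroschek, and L. Kov\'acs. Invariant generation for multi-path loops with polynomial assignments. In \emph{Proc. VMCAI}, 2018. arXiv:1801.03967.

\bibitem{km} R. M. Karp and R. E. Miller. Parallel program schemata. \emph{J. Comput. System Sci.} 3, 1969.

\bibitem{kz} M. Kauers and B. Zimmermann. Computing the algebraic relations of C-finite sequences and multisequences. \emph{J. Symbolic Comput.} 43, 2008.

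\bibitem{kovacs} L. Kov\'acs. Reasoning algebraically about P-solvable loops. In \emph{Proc. TACAS}, 2008.

\bibitem{mm} E. W. Mayr and A. R. Meyer. The complexity of the finite containment problem for Petri nets. \emph{J. ACM} 28, 1981.

\bibitem{mos} M. M\"uller-Olm and H. Seidl. Computing polynomial program invariants. \emph{Inform. Process. Lett.} 91, 2004.

\bibitem{mmk} J. M\"ullner, M. Moosbrugger, and L. Kov\'acs. Strong invariants are hard: On the hardness of strongest polynomial invariants for (probabilistic) programs. \emph{Proc. ACM Program. Lang.} 8 (POPL), 2024.

\bibitem{npssw} K. Nosan, A. Pouly, S. Schmitz, M. Shirmohammadi, and J. Worrell. On the computation of the Zariski closure of finitely generated groups of matrices. In \emph{Proc. ISSAC}, 2022.

\bibitem{vdps} M. van der Put and M. F. Singer. \emph{Galois Theory of Difference Equations}. Lecture Notes in Mathematics 1666, Springer, 1997.

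\bibitem{rck} E. Rodr\'iguez-Carbonell and D. Kapur. Generating all polynomial invariants in simple loops. \emph{J. Symbolic Comput.} 42, 2007.

\bibitem{schinzel} A. Schinzel. On Hilbert's irreducibility theorem. \emph{Ann. Polon. Math.} 16, 1965.

\end{thebibliography}

\end{document}
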